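# A Martingale Proof of Asymptotic Normality for the Kernel Overlap Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof, without Poissonization, of a corrected form of the central limit theorem of Anderson, Linton and Whang (2009) for the kernel estimator of the overlap of two densities. Their assumptions include independent samples, smooth positive densities and an undersmoothing bandwidth. Under these assumptions, the estimator centered at its mean is asymptotically normal in every dimension and for every contact set. The theorem cannot be proved exactly as printed: its variance is too large whenever the contact set has positive measure, and its centering can fail. We give the correct variance. We recover the printed centering under an added tail condition and an added condition on the dimension and the near-contact region, and we show that neither can be deleted.

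*Some key words:* Contact set; Kernel estimation; Martingale; Overlap coefficient

*JEL Classification Number:* C12, C13, C14.

## 1 Introduction

The overlap of two densities $f,g$ on $\mathbb R^d$ is

$$\theta=\int\min\{f(x),g(x)\}\,dx. \tag{1}$$

Anderson, Linton and Whang (2009), henceforth ALW, use it to measure polarization. Their main result, Theorem 1, gives a limiting distribution for its kernel estimator. The difficulty comes from the contact set $\{f=g\}$, on which the minimum has a kink. All our references are to the 2009 text; we make no claim about the later version, Anderson, Linton and Whang (2012).

The problem belongs to the theory of $L_1$ norms of density estimators. Csörgő and Horváth (1988) proved the first central limit theorem for such norms, and Horváth (1991) brought in Poissonization. Beirlant and Mason (1995) and Giné, Mason and Zaitsev (2003) developed that method. The latter paper, which treats arbitrary univariate densities, is the model for ALW's proof, and the method remains in use; see Lee, Song and Whang (2013) and Owusu (2026). In ALW it involves truncation of the domain, multivariate Berry–Esseen bounds, a central limit theorem for dependent random fields, a de-Poissonization lemma and a majorization inequality.

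We instead reveal the observations one at a time. The resulting martingale increments are, up to a negligible error, kernel averages of the predicted sign of the difference between the two density estimates. Signs are bounded, so the ordinary central limit theorem and dominated convergence identify the conditional variances. The martingale central limit theorem then finishes the proof of normality. None of the five tools just listed is needed. The bias is handled separately by one scalar normal approximation bound.

The ingredients have precedents. Hall (1984) used a martingale central limit theorem for the integrated squared error, and Devroye (1991) used bounded martingale differences to prove concentration of the $L_1$ error. Kesten and Lee (1996) and Penrose and Yukich (2001) obtained normal limits for geometric functionals from martingale increments. Chatterjee (2008) obtained normal approximations from the effect of changing one observation. Our formula for the increments is a discrete, approximate analogue of the representation of Clark (1970). We know of no earlier application of it to the present problem.

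The calculation also shows that ALW's statement needs correction. Theorem 1 below adds no assumption to theirs and determines exactly when their conclusion is true. Theorem 2 gives conditions for their explicit centering.

## 2 Estimation

Let $X$ and $Y$ have densities $f$ and $g$. Given $n$ observations on each, a kernel $K$ and a bandwidth $b=b(n)$, put $K_b(\cdot)=b^{-d}K(\cdot/b)$ and

$$\widehat\theta=\int\min\{f_n,g_n\},\qquad f_n(x)=\frac1n\sum_{i=1}^nK_b(x-X_i),\quad g_n(x)=\frac1n\sum_{i=1}^nK_b(x-Y_i). \tag{2}$$

Integrals are over $\mathbb R^d$ unless marked otherwise. Write $h=f-g$ and $q=f+g$. Both estimates integrate to one, even when $K$ takes negative values. Hence

$$\widehat\theta=1-\frac12\int|f_n-g_n|,\qquad \theta=1-\frac12\int|h|. \tag{3}$$

## 3 Asymptotic Properties

Let $C_{f,g}=\{f=g>0\}$, $C_f=\{f<g\}$ and $C_g=\{f>g\}$. Let $\mu$ be Lebesgue measure, and put $\|K\|_2^2=\int K^2$ and $\rho(w)=\int K(u)K(u+w)\,du/\|K\|_2^2$. The variables $Z,Z_1,\dots,Z_4$ are independent standard normals, with distribution function $\Phi$. The following are ALW's conditions.

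ASSUMPTIONS.

(A1) (i) For an integer $s>d$, $K$ is a symmetric $C^s$ kernel of order $s$, with $\int K=1$ and $K(u)=0$ for $\|u\|>1/2$. (ii) For some $c,\alpha>0$, $\rho(w)=1-c\|w\|^\alpha+o(\|w\|^\alpha)$ as $w\to0$.

(A2) $f$ and $g$ are positive $C^s$ functions on $\mathbb R^d$, bounded together with their derivatives up to order $s$.

(A3) (i) $nb^{2s}\to0$; (ii) $nb^{2d}\to\infty$; (iii) $nb^d/\log n\to\infty$; (iv) $nb^{d(1+\gamma)/\gamma}/(\log n)^{(1+2\gamma)/\gamma}\to\infty$. Here $\gamma$ comes from A5 if $\mu(C_{f,g})>0$, and $\gamma=\infty$ if not.

(A4) The two samples are i.i.d. and mutually independent.

(A5) (i) If $\mu(C_{f,g})>0$, then $\int_{\{0<|h|\le\varepsilon\}}f^{1/2}=O(\varepsilon^\gamma)$ as $\varepsilon\to0$, for some $\gamma>0$. (ii) $\int_{C_{f,g}}f^{1/2}<\infty$.

Define $p_0=\Pr(X\in C_{f,g})=\Pr(Y\in C_{f,g})$, $p_f=\Pr(X\in C_f)$, $p_g=\Pr(Y\in C_g)$, and

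$$\begin{aligned}
a_n&=-\pi^{-1/2}b^{-d/2}\|K\|_2\int_{C_{f,g}}f^{1/2},\\
\sigma_0^2&=\|K\|_2^2\int\operatorname{cov}\Big(\min\{Z_1,Z_2\},\ \min\big\{\rho Z_1+\sqrt{1-\rho^2}Z_3,\ \rho Z_2+\sqrt{1-\rho^2}Z_4\big\}\Big)dw,\\
v&=p_0\sigma_0^2+p_f(1-p_f)+p_g(1-p_g).
\end{aligned}$$

Here $\rho=\rho(w)$, and $-\pi^{-1/2}$ is the value of $E\min\{Z_1,Z_2\}$. ALW assert that A1–A5 imply

$$\sqrt n(\widehat\theta-\theta)-a_n\Rightarrow N(0,v). \tag{4}$$

The correct variance is

$$v_*=v-p_0\left(p_f+p_g+\tfrac12p_0\right). \tag{5}$$

THEOREM 1. *Under Assumptions A1–A4, $v_*>0$, $n\operatorname{var}(\widehat\theta)\to v_*$, and*

$$\sqrt n(\widehat\theta-E\widehat\theta)\Rightarrow N(0,v_*).$$

Remarks.

1. It follows that (4) holds if and only if $p_0=0$ and $\sqrt n(E\widehat\theta-\theta)\to0$. When $p_0>0$, no centering constants give the limit $N(0,v)$.

2. The discrepancy can be traced to ALW's display (77), which neglects the covariance between the contact-set term and the Poisson count. The correlation in their (79) is of order $b^{d/2}$, but it multiplies a standard deviation of order $b^{-d/2}$.

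3. From A1 the proof uses only that $K$ is bounded, has compact support and integrates to one. From A3 it uses only $nb^d\to\infty$ and $nb^{d+2s}\to0$. When $f=g$, the last condition can be replaced by $b\to0$.

We turn to the centering. Put $\delta_n=(nb^d)^{-1/2}$ and

$$H(x)=\sup\left\{|D^\lambda f(y)|+|D^\lambda g(y)|:\ |\lambda|\le s,\ \|y-x\|\le1\right\}.$$

ASSUMPTIONS.

(B1) $\int\min\{H^{1/2},\delta_n\}=o(b^{d/2})$.

(B2) At least one of the following holds.

(i) $d\le3$; the bound in A5(i) and the rate in A3(iv) hold with a common finite $\gamma$, even if $\mu(C_{f,g})=0$; and, when $d=3$, $\int Hq^{-1/2}<\infty$.

(ii) $\mu(C_{f,g})=0$, and for some $\beta>0$ we have $\int H^{(1+\beta)/2}|h|^{-\beta}<\infty$ and $nb^{d(1+\beta)/\beta}\to\infty$.

Define $\omega_n^2(x)=n\operatorname{var}(f_n(x)-g_n(x))$ and, with $y_+=\max\{y,0\}$,

$$a_n^*=-\int E\left(\omega_n(x)Z-\sqrt n\,|h(x)|\right)_+dx. \tag{6}$$

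THEOREM 2. *Let Assumptions A1–A4 and B1 hold.*

*(a) We have $\sqrt n(E\widehat\theta-\theta)=a_n^*+o(1)$.*

*(b) If B2 also holds, then $a_n^*=a_n+o(1)$, and therefore*

$$\sqrt n(\widehat\theta-\theta)-a_n\Rightarrow N(0,v_*). \tag{7}$$

Remarks.

1. B1 is a tail condition: with the integral restricted to a bounded set, it is just A3(ii). For Gaussian densities it holds when $nb^{2d}/(\log n)^d\to\infty$.

2. If $d\le2$ and the contact set has positive measure, B2 is already contained in A1–A5. Alternative (ii) allows any dimension. For two distinct Gaussian densities with a common covariance matrix, its integral is finite for every $\beta<1$.

3. Appendix B.1 shows that (7) can fail under A1–A5 if either B1 or B2 is deleted. We do not claim that these conditions are the weakest possible. Under B1, however, (7) holds if and only if $a_n^*-a_n\to0$.

## 4 Comparison with the Simulation Study

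ALW's own simulations provide a check on (5). When $f=g$, we have $v=\sigma_0^2$ and $v_*=\sigma_0^2-1/2$. For the univariate uniform kernel, which is covered by Remark 3 after Theorem 1, these are $0.6134$ and $0.1134$. The second column below is taken from their Table 2, for two standard normal samples with $d=1$.

| $n$ | Reported std of $\widehat\theta$ | $\sqrt{v_*/n}$ | $\sqrt{v/n}$ |
|---|---|---|---|
| 100 | 0.03551 | 0.0337 | 0.0783 |
| 400 | 0.01757 | 0.0168 | 0.0392 |
| 1600 | 0.00840 | 0.0084 | 0.0196 |

## A Appendix

### A.1 Informal Discussion of the Proof Technique

By (3), it is enough to study $\int|f_n-g_n|$. There are three steps.

1. At finitely many points, the rescaled difference $f_n-g_n$ is asymptotically normal on the contact set and diverges off it.

2. A single observation is therefore unlikely to change the sign of $f_n-g_n$ at a given point. Its effect on the absolute value is nearly linear, which gives an explicit martingale.

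3. The conditional variances of this martingale are built from spatial averages of bounded variables. These variables are asymptotically independent at distinct points, so the averages converge to constants.

### A.2 Proof of the Main Theorems

Throughout, $n$ is large enough that $b\le1$, $L$ denotes a constant that may change from line to line, and $\operatorname{sgn}0=0$. Set

$$\xi_i(x)=K_b(x-X_i)-K_b(x-Y_i),\qquad S_k=\sum_{i\le k}\xi_i,\qquad T=\int|S_n|.$$

Then $\widehat\theta=1-T/(2n)$. Also $\int|\xi_i|\le2\|K\|_1$ and $|\xi_i|\le\kappa b^{-d}$, where $\kappa=2\sup|K|$.

For $z,u\in\mathbb R^d$, let

$$W_k(z,u)=\frac{(b^d/n)^{1/2}\,S_k(z+bu)}{\|K\|_2\,q(z)^{1/2}}.$$

**Lemma A1.** *Under A1–A4 there is a Lebesgue null set $N$ such that the following hold whenever $k/n\to t\in(0,1]$.*

*(a) If $h(z)\ne0$, then $W_k(z,u)\operatorname{sgn}h(z)\to\infty$ in probability for every $u$.*

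*(b) On $(C_{f,g}\setminus N)\times\mathbb R^d$, the finite-dimensional distributions of $W_k$ converge to those of $\sqrt t\,G$, where $G$ is centered Gaussian with $EG(z,u)G(z',u')=1(z=z')\rho(u'-u)$.*

Let $E_i$ denote conditional expectation given the first $i$ pairs $(X_j,Y_j)$. Define the predicted sign and its kernel average by

$$m_i(x)=E_{i-1}\operatorname{sgn}\big(S_n(x)-\xi_i(x)\big),\qquad \bar m_i(z)=\int K(u)\,m_i(z+bu)\,du.$$

Since $|m_i|\le1$, the variables

$$D_i=\int m_i\,(\xi_i-E\xi_i)$$

are martingale differences bounded by $4\|K\|_1$. We have $\int m_i\xi_i=\bar m_i(X_i)-\bar m_i(Y_i)$, so their conditional variances are

$$V_i=E_{i-1}D_i^2=\sum_{\phi\in(f,g)}\left[\int\bar m_i^2\,\phi-\Big(\int\bar m_i\,\phi\Big)^2\right], \tag{8}$$

where the sum has one term for each sample.

**Lemma A2.** *Under A1–A4, $E\big(T-ET-\sum_{i=1}^nD_i\big)^2=o(n)$.*

**Lemma A3.** *Under A1–A4, for each $t\in(0,1)$, $V_{\lceil nt\rceil}$ converges in probability to*

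$$V(t)=\operatorname{var}(\operatorname{sgn}h(X))+\operatorname{var}(\operatorname{sgn}h(Y))+2p_0r(t),$$

*where $r(t)=\frac2\pi\|K\|_2^2\int\rho(w)\arcsin(t\rho(w))\,dw$.*

We use the following case of the martingale central limit theorem (Billingsley, 1995, Theorem 35.12). If a triangular array of martingale differences $D_i$ is uniformly bounded and $n^{-1}\sum_{i\le n} E_{i-1}D_i^2$ converges in probability to a constant $\sigma^2>0$, then $n^{-1/2}\sum_{i\le n} D_i\Rightarrow N(0,\sigma^2)$.

**Proof of Theorem 1.** The $V_i$ are uniformly bounded. Lemma A3 and bounded convergence give

$$E\left|\frac1n\sum_{i=1}^nV_i-\int_0^1V(t)\,dt\right|\le\int_0^1E\left|V_{\lceil nt\rceil}-V(t)\right|dt\to0.$$

The elementary calculation in Appendix B.2 shows that

$$\int_0^1V(t)\,dt=4v_*. \tag{9}$$

If $p_0>0$, this is positive because $r(t)>0$. If $p_0=0$, it is positive because $h$ takes both signs on sets of positive measure.

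Hence $n^{-1/2}\sum D_i\Rightarrow N(0,4v_*)$, and the second moments converge too. By Lemma A2, the same is true of $n^{-1/2}(T-ET)=-2\sqrt n(\widehat\theta-E\widehat\theta)$. ∎

For the bias we use the mean central limit theorem (Goldstein, 2010, Theorem 1.1 and display (10)). If $\zeta_i$ are i.i.d. with mean zero and variance $\omega^2>0$, and $\psi$ is 1-Lipschitz, then

$$\left|E\psi\Big(n^{-1/2}\sum_{i\le n}\zeta_i\Big)-E\psi(\omega Z)\right|\le\frac{E|\zeta_1|^3}{\omega^2\sqrt n}. \tag{10}$$

The left side is also at most $2\omega$, by comparison of both terms with $\psi(0)$.

**Proof of Theorem 2.** Since $H$ is bounded, B1 implies that $H^{1/2}$ and $H$ are integrable. Put $\tilde\omega_n=b^{-d/2}\|K\|_2q^{1/2}$, and note that

$$\omega_n^2(x)=b^{-d}\int K^2(u)q(x-bu)\,du-(Ef_n(x))^2-(Eg_n(x))^2.$$

The kernel $K$ has order $s$ and $K^2$ is symmetric. Taylor's formula therefore gives, pointwise,

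$$|E\xi_1-h|\le Lb^sH,\qquad \omega_n\le Lb^{-d/2}H^{1/2},\qquad|\omega_n^2-\tilde\omega_n^2|\le L(b^{2-d}+1)H. \tag{11}$$

(a) Apply (10) with $\zeta_i=\xi_i(x)-E\xi_i(x)$ and $\psi(y)=|\sqrt n\,h(x)+y|$. Using $|\zeta_i|\le2\kappa b^{-d}$ and (11), we get

$$\Big|E|n^{-1/2}S_n|-E|\sqrt n\,h+\omega_nZ|\Big|\le Lb^{-d/2}\min\{H^{1/2},\delta_n\}+L\sqrt n\,b^sH. \tag{12}$$

The integral of the right side tends to zero by B1 and A3(i). By (3),

$$\sqrt n(E\widehat\theta-\theta)=-\frac12\int\left(E|n^{-1/2}S_n|-\sqrt n\,|h|\right).$$

Part (a) now follows from the identity $E|a+\omega Z|-|a|=2E(\omega Z-|a|)_+$.

(b) For $a>0$ and $\beta\ge0$,

$$(y-a)_+\le|y|\,1(|y|\ge a)\le|y|^{1+\beta}a^{-\beta}. \tag{13}$$

Under B2(ii), $a_n=0$, while (11) and (13) give $|a_n^*|\le Lb^{-d(1+\beta)/2}n^{-\beta/2}\to0$.

Now assume B2(i). By (11),

$$|\omega_n-\tilde\omega_n|\le L(b^{2-d/2}+b^{d/2})Hq^{-1/2}, \tag{14}$$

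which tends to zero pointwise. The left side is dominated by the integrable function $LHq^{-1/2}$ if $d=3$. If $d\le2$, it is at most $|\omega_n^2-\tilde\omega_n^2|^{1/2}\le LH^{1/2}$. So we may replace $\omega_n$ by $\tilde\omega_n$ in (6) at a cost of $o(1)$. The contact set then contributes exactly $a_n$, because $q=2f$ there and $EZ_+=(2\pi)^{-1/2}$. Two regions remain.

On $\{g>2f\}$ we have $|h|\ge q/3$. By (13) with $\beta=0$ and $\beta=1$, the integrand is at most $Lb^{-d/2}\min\{q^{1/2},\delta_n\}$. Its integral tends to zero by B1.

On $\{g\le2f,\ h\ne0\}$ we have $\tilde\omega_n\le Lb^{-d/2}f^{1/2}$. The bound in A5(i) extends to all $\varepsilon>0$, since $\int f^{1/2}<\infty$. By the first inequality in (13) and the boundedness of $f$, the integral over this region is at most

$$Lb^{-d/2}E\left[|Z|\int_{\{0<|h|\le L\delta_n|Z|\}}f^{1/2}\right]\le Lb^{-d/2}\delta_n^\gamma=L\big(nb^{d(1+\gamma)/\gamma}\big)^{-\gamma/2}\to0.$$

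Thus $a_n^*=a_n+o(1)$, and Theorem 1 gives (7). ∎

### A.3 Proofs of Lemmas

**Proof of Lemma A1.** A change of variables gives

$$b^d\operatorname{cov}\big(\xi_1(z+bu),\xi_1(z'+bu')\big)=\int K(y)K\Big(y+u'-u+\frac{z'-z}b\Big)q(z+bu-by)\,dy+O(b^d).$$

This tends to $1(z=z')\,q(z)\|K\|_2^2\,\rho(u'-u)$. For fixed $(z,u)$, the independent summands of $W_k(z,u)$ are bounded by $O(\delta_n)=o(1)$. By Lindeberg's theorem and the Cramér–Wold device, $W_k-EW_k$ converges to $\sqrt t\,G$ in finite-dimensional distributions on all of $\mathbb R^d\times\mathbb R^d$.

It remains to examine

$$EW_k(z,u)=\frac{(k/n)(nb^d)^{1/2}}{\|K\|_2\,q(z)^{1/2}}\int K(y)h(z+bu-by)\,dy.$$

The integral tends to $h(z)$, which proves (a).

For a $C^1$ function $F$, the set $\{F=0,\nabla F\ne0\}$ is a hypersurface by the implicit function theorem, and so is null. Let $N$ be the union of these sets over $F=D^\lambda h$, $|\lambda|<s$. At $z\in C_{f,g}\setminus N$, induction on the order shows that all derivatives of $h$ up to order $s$ vanish. Hence $EW_k(z,u)=O((nb^d)^{1/2}b^s)\to0$, which proves (b). ∎

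**Proof of Lemma A2.** For real $a$ and $y$,

$$0\le|a+y|-|a|-y\operatorname{sgn}a\le2|y|\,1(|a|\le|y|).$$

Writing $S^{(i)}=S_n-\xi_i$, we obtain

$$T=\int|S^{(i)}|+\int\xi_i\operatorname{sgn}S^{(i)}+R_i,\qquad0\le R_i\le2\int|\xi_i|\,1\big(|S^{(i)}|\le\kappa b^{-d}\big)\le4\|K\|_1.$$

Apply $E_i-E_{i-1}$. Since $S^{(i)}$ does not involve the $i$th pair, the first term gives zero and the second gives $D_i$. Sum over $i$ and use the orthogonality of martingale differences. As the $R_i$ are identically distributed,

$$\frac1nE\Big(T-ET-\sum_iD_i\Big)^2=\frac1n\sum_iE\big((E_i-E_{i-1})R_i\big)^2\le ER_n^2\le4\|K\|_1ER_n.$$

By the independence of $\xi_n$ and $S_{n-1}$,

$$ER_n\le2\iint|K(u)|\,q(z)\Pr\left(|W_{n-1}(z,u)|\le\frac{\kappa\delta_n}{\|K\|_2\,q(z)^{1/2}}\right)du\,dz.$$

For $z\notin N$, Lemma A1 says that $W_{n-1}(z,u)$ either diverges or has a standard normal limit. In both cases the probability tends to zero. Dominated convergence completes the proof. ∎

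**Proof of Lemma A3.** Let $i=\lceil nt\rceil$. We first find the limit $M(z,u)$ of $m_i(z+bu)$.

If $h(z)\ne0$, set $M(z,u)=\operatorname{sgn}h(z)$. By Lemma A1(a),

$$E|m_i(z+bu)-M(z,u)|\le E|\operatorname{sgn}W_{n-1}(z,u)-\operatorname{sgn}h(z)|\to0.$$

If $z\in C_{f,g}\setminus N$, integrate out the last $n-i$ pairs to get

$$m_i(z+bu)=\psi_n(W_{i-1}(z,u)),\qquad\psi_n(y)=E\operatorname{sgn}\big(y+W_{n-i}(z,u)\big).$$

Distribution functions with a continuous limiting distribution function converge uniformly. So Lemma A1(b) gives $\psi_n(y)\to2\Phi(y/\sqrt{1-t})-1$ uniformly in $y$. In this case set

$$M(z,u)=2\Phi\left(\frac{\sqrt t\,G(z,u)}{\sqrt{1-t}}\right)-1=E\left[\operatorname{sgn}\big(\sqrt t\,G(z,u)+\sqrt{1-t}\,Z\big)\,\middle|\,G\right],$$

with $Z$ independent of $G$. This variable has mean zero. Two standard jointly normal variables with correlation $\varrho$ have expected product of signs $(2/\pi)\arcsin\varrho$ (Sheppard's formula). Taking independent copies of $Z$ in the two factors gives

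$$EM(z,u)M(z,u')=\frac2\pi\arcsin\big(t\rho(u'-u)\big).$$

By Lemma A1(b) applied to $W_{i-1}$, the variables $m_i(z+bu)$, $z\notin N$, converge to $M(z,u)$ in finite-dimensional distributions. They are bounded by one, so all mixed moments converge. Moreover, $M(z,\cdot)$ and $M(z',\cdot)$ are independent for $z\ne z'$.

For $j=1,2$, write $\bar m_i(z)^j$ as a $j$-fold integral against $K$. Fubini's theorem and dominated convergence give, for distinct $z,z'\notin N$,

$$E\bar m_i(z)^j\to c_j(z),\qquad E\big[\bar m_i(z)^j\,\bar m_i(z')^j\big]\to c_j(z)c_j(z'). \tag{15}$$

Here $c_1=\operatorname{sgn}h$ and $c_2=(\operatorname{sgn}h)^2+r(t)1_{C_{f,g}}$, because the substitution $w=u'-u$ gives

$$\iint K(u)K(u')\,\frac2\pi\arcsin\big(t\rho(u'-u)\big)\,du\,du'=r(t).$$

Let $\phi$ be $f$ or $g$. Integrate the two limits in (15) against $\phi(z)\,dz$ and $\phi(z)\phi(z')\,dz\,dz'$, respectively. The integrands are bounded and the diagonal is null. Thus the mean of $\int\bar m_i^j\phi$ tends to $\int c_j\phi$, and its variance tends to zero. Substitution in (8) proves the lemma. ∎

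## B Further Material

### B.1 Counterexamples to the printed centering

Each example satisfies A1–A5 but has $\sqrt n(E\widehat\theta-\theta)-a_n\not\to0$. By Theorem 1, both (4) and (7) fail. Take $K$ smooth, radial and of even order $s$, so that A1(ii) holds with $\alpha=2$. When $f=g$, the set in A5(i) is empty and we take $\gamma=1$. Let $\varphi$ be the standard normal density.

**Example 1 (a flat crossing; B1 holds).** Let $d=1$, $s=2$ and $b=n^{-1/3}$. Put $f=(1+\chi)\varphi$ and $g=(1-\chi)\varphi$, where $\chi(x)=\frac12\operatorname{sgn}(x)e^{-1/x^2}$. The contact set is $\{0\}$, so A5 imposes nothing and $a_n=0$.

On $|x|\le(\log n)^{-1/2}$ we have $|h|\le1/n$, and $\omega_n\ge n^{1/6}/L$ by (11). Hence, for large $n$,

$$a_n^*\le-n^{1/6}(\log n)^{-1/2}/L\to-\infty,$$

and Theorem 2(a) applies.

**Example 2 (dimension at least four; B1 holds).** Let $d\ge4$, $f=g=\varphi$ and $b=n^{-\nu}$, with $1/(2s)<\nu<1/(2d)$. Then $a_n-a_n^*=(2\pi)^{-1/2}\int(\omega_n-\tilde\omega_n)$. With $Q=\int uu^\top K^2(u)\,du/\|K\|_2^2$, Taylor's formula gives

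$$b^{d/2-2}\big(\omega_n(x)-\tilde\omega_n(x)\big)\to\tfrac14\|K\|_2\sqrt{2\varphi(x)}\,\big(x^\top Qx-\operatorname{tr}Q\big).$$

The bound (14) allows us to integrate this limit. Since $\sqrt\varphi$ is proportional to the $N(0,2I)$ density, the integral is $\frac14\|K\|_2\operatorname{tr}Q\int\sqrt{2\varphi}>0$. So $a_n-a_n^*$ is asymptotic to a positive multiple of $b^{2-d/2}$, which does not tend to zero. A similar restriction to three dimensions appears in the assumptions of Owusu (2026).

**Example 3 (heavy tails; B2 holds).** Let $d=1$, $s=2$ and $b=n^{-1/3}$. Let $f=g$ be proportional to $(e+x^2)^{-1}\log^{-4}(e+x^2)$. Then $\int f^{1/2}<\infty$ and $H\le Lf$. We have

$$2\big[\sqrt n(E\widehat\theta-\theta)-a_n\big]=\int E|\tilde\omega_nZ|-\int E|n^{-1/2}S_n|.$$

Put $R=n^{1/3}/\log^2n$. The pointwise bounds (12) and (14) do not use B1. They show that $\{|x|\le R\}$ contributes $O(n^{1/6}/\log^2n)$ to this difference.

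Over $\{|x|>R\}$, the second integral is at most $L\sqrt n\Pr(|X|>R-1)=O(n^{1/6}/\log^2n)$. The first is at least $n^{1/6}/(L\log n)$. The difference therefore tends to $+\infty$.

### B.2 Computation of kernel constants

We verify (9). For standard jointly normal $U,U'$ with correlation $\varrho$, the formula of Nabeya (1951) reads

$$\operatorname{cov}(|U|,|U'|)=\frac2\pi\left(\varrho\arcsin\varrho+\sqrt{1-\varrho^2}-1\right)=:J(\varrho).$$

Direct integration gives $J(\varrho)=\frac2\pi\int_0^1\varrho\arcsin(t\varrho)\,dt$. Hence

$$\tau^2:=\int_0^1r(t)\,dt=\|K\|_2^2\int J(\rho(w))\,dw.$$

As in ALW's Appendix B.2, write $2\min\{Z_1,Z_2\}=(Z_1+Z_2)-|Z_1-Z_2|$, and likewise for the second minimum in $\sigma_0^2$. The sums are independent of the differences, so the covariance in $\sigma_0^2$ equals $(\rho+J(\rho))/2$. Since $\|K\|_2^2\int\rho=(\int K)^2=1$, we get

$$\sigma_0^2=(1+\tau^2)/2.$$

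Next, $(1-\operatorname{sgn}h)/2=1_{C_f}+\frac121_{C_{f,g}}$, which gives

$$\tfrac14\operatorname{var}(\operatorname{sgn}h(X))=p_f(1-p_f)+\tfrac14p_0-p_0p_f-\tfrac14p_0^2.$$

The same formula holds for $Y$ with $p_g$ in place of $p_f$. Adding these two expressions and $p_0\tau^2/2$ yields

$$\frac14\int_0^1V(t)\,dt=p_0\sigma_0^2+p_f(1-p_f)+p_g(1-p_g)-p_0\left(p_f+p_g+\tfrac12p_0\right)=v_*.$$

For the univariate uniform kernel, $\rho(w)=(1-|w|)_+$ and $\tau^2=3/2-4/\pi$. This gives the values used in Section 4.
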